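# The Price of Close Singular Values in Spectral Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral transfer estimates a low-rank coefficient matrix by penalizing its singular vectors in bases learned from a source study. The known error bound for the SMART estimator of Zhao, Kolar and Lv contains a factor that grows with the target rank $r$, the condition number, and the inverse of the relative gap $\tau$ between singular values. We determine how much of this factor is real.

Consider an exact source of rank $m$, a well-conditioned design, and $s$ nonzero alignment coefficients with $r^2\le s\le m/2$. For every spectrum without ties and all large $n$, optimally tuned SMART has worst-case squared error of order $(\sigma^2/n)\,k\log(erm/k)$, where $k=\min(s/\tau^2,rm)$. The extra rank and condition-number factors can thus be removed, but the gap factor cannot. The lower bound covers every stationary point and every data-driven tuning.

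We also find the limit of the whole approach. Among all penalties that sum sign-invariant seminorms of the rows of the singular factors, the best rate is $(\sigma^2/n)\,s\{h+\log(erm/s)\}$, where $h$ is the largest number of singular values within a factor of two of each other. A new dyadic penalty attains this rate without a gap condition. Neither loss is forced by the statistical model.

## 1 Introduction

Low-rank regression explains many responses through a few latent modules. In a gene–protein study, for instance, a module is a pair of singular vectors of the coefficient matrix, and the singular value measures its strength. Zhao, Kolar and Lv (2026), henceforth ZKL, proposed to borrow such modules from a source study. Their estimator, SMART, assumes that the target singular vectors are sparse in the source singular bases and applies an entrywise $\ell_1$ penalty in those bases. A main attraction is that the target strengths may differ freely from the source strengths.

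The guarantee nevertheless depends heavily on the target strengths $d_1^*>\dots>d_r^*$. For an exact source, the squared-error bound in ZKL's Theorem 1 has order

$$
\eta_r^2\,\frac{\sigma^2 s\log m}{n},\qquad \eta_r^2\asymp\frac1{\tau^2}\sum_{j=1}^r\Big(\frac{d_1^*}{d_j^*}\Big)^2. \tag{1}
$$

Their minimax lower bound has no such factor, and they match the two bounds only when the rank and condition number are bounded. Once the rank grows, $\eta_r$ is always large. Well-separated strengths make the sum in (1) exponential in $r$, while comparable strengths force $\tau\lesssim1/r$.

We ask how far (1) can be improved by a better analysis, and how far by a better penalty. Both answers are sharp up to constants.

For SMART, the effect of the spectrum is to replace the sparsity $s$ by $s/\tau^2$. To see why, rotate two nearly tied modules into each other, on the left and right at once. The coefficient matrix barely moves, but the $\ell_1$ penalty changes substantially. A penalty strong enough to suppress noise therefore pushes the fit far along this rotation.

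For general row-norm penalties, the effect is to add $h$ to the logarithmic factor. A penalty with small bias must be nearly invariant under rotations of neighboring modules. We chain these rotations from coarse to fine scales and show that such a penalty charges a dense row little more than a sparse row of the same length. It then cannot suppress dense noise cheaply.

For $r$ equally spaced strengths of comparable size and $s\le m^{1/4}$, the bound (1) is $r^3\log m$ in units of $\sigma^2s/n$. The true rate of SMART is $r^2\log m$, the best row-norm penalty achieves $r+\log m$, and an exhaustive search over supports achieves $\log m$.

### 1.1 Related works

**Sparse factor regression.** The closest results are those of ZKL and of Uematsu et al. (2019), whose SOFAR analysis introduced the factor $\eta_r$. Both are upper bounds for a minimizer near a preliminary estimate. Row sparsity is invariant under rotations of the factors and leads to rates of the form $s(r+\log m)$ (Bunea et al., 2012; Ma et al., 2020). Vu and Lei (2013) contrast row and column sparsity for principal subspaces. Lim and Kolar (2026) and Fu and Jiang (2026) obtain minimax results for transfer under other similarity conditions. We know of no earlier lower bound showing how the spectrum affects penalized singular factors.

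**Lower bounds for penalized estimators.** We use the familiar dichotomy that a small penalty fits noise and a large one creates bias; see Lounici et al. (2011) and especially Bellec (2018). Dalalyan et al. (2017) and Zhang et al. (2017) derive slow rates from badly correlated designs. Here the design may be orthogonal, and the ill-conditioning comes from the singular value decomposition itself. Oymak et al. (2015) prove a related limitation for convex combinations of sparsity and rank penalties. Our objectives impose the rank exactly and are nonconvex.

### 1.2 Organization and notation

**Organization.** Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the upper and lower bounds, Section 5 gives examples, and Section 6 discusses their scope. The Appendix contains all proofs.

**Notation.** We write $|\cdot|_0$ and $|\cdot|_1$ for the number of nonzero entries and the entrywise $\ell_1$ norm, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. Row $a$ of $A$ is $A_a$, the coordinate vectors are $e_j$, and $1_T$ is the indicator vector of $T$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the design constant $\kappa$ below.

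## 2 Model setting and problem setup

We observe $Y=XC^*+E$, where $X$ is a fixed design with $n$ rows and $E$ has independent $N(0,\sigma^2)$ entries. Put $\varepsilon=\sigma/\sqrt n$.

The source is known exactly and is an $m\times m$ matrix of full rank. We use its singular bases as coordinates. A larger source of rank $m$ gives a model of the same form after covariates and responses are projected onto its singular subspaces.

Let $\Theta$ be the set of triples $(U,D,V)$ such that $U,V\in\mathbb R^{m\times r}$ have orthonormal columns and $D=\mathrm{diag}(d_1\ge\dots\ge d_r\ge0)$. For such a triple, write

$$
C=UDV^\top,\qquad A=UD,\qquad B=VD,\qquad \Delta=C-C^*.
$$

For a spectrum $D^*$ with $d_r^*>0$, the sparsely aligned targets form the class

$$
\mathcal C(D^*,s)=\{U^*D^*V^{*\top}:\ (U^*,D^*,V^*)\in\Theta,\ |U^*|_0\le s,\ |V^*|_0\le s\}.
$$

With $d^*_{r+1}=0$, define the relative gap, the absolute gap and the crowding number:

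$$
\tau=\min_{j<r}\Big(1-\frac{d^*_{j+1}}{d^*_j}\Big),\qquad
\delta=\min_{j\le r}(d^*_j-d^*_{j+1}),\qquad
h(D)=\max_{x>0}\#\{j:x/2<d_j\le x\}.
$$

Set $h=h(D^*)$. ZKL define the relative gap through squared singular values, which changes $\tau$ by at most a factor of two. Finally, let

$$
\Phi(k)=k\log(erm/k),\qquad k_\tau=\min(s/\tau^2,\,rm).
$$

The function $\Phi$ is increasing and concave on $(0,rm]$, with maximum $rm$.

## 3 Penalized estimators

Each estimator minimizes, over $\Theta$, an objective

$$
\frac1{2n}\|Y-XUDV^\top\|_F^2+\mathrm{pen}(U,D,V). \tag{2}
$$

A point is *stationary* if the right derivative of (2) is nonnegative along every smooth curve in $\Theta$ starting there. Every local minimizer is stationary. So is ZKL's localized estimator whenever its localization constraints are inactive.

### 3.1 SMART and row-norm penalties

SMART has tuning parameters $\lambda_u,\lambda_v\ge0$ and $r_u,r_v\in\{0,\dots,m\}$, and uses

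$$
\mathrm{pen}=\lambda_u\sum_{a>r_u}|A_a|_1+\lambda_v\sum_{a>r_v}|B_a|_1. \tag{3}
$$

More generally, a *row-norm penalty* is

$$
\mathrm{pen}=\sum_{a=1}^m\{\rho_{u,a}(A_a)+\rho_{v,a}(B_a)\}, \tag{4}
$$

where each $\rho_{u,a},\rho_{v,a}$ is a seminorm on $\mathbb R^r$ that is invariant under sign changes of the coordinates. This invariance is natural because the sign of a singular pair is arbitrary. By convexity, it makes each seminorm nondecreasing in the absolute values of the coordinates.

The family (4) includes SMART, the group and sparse group Lasso, mixed $\ell_1/\ell_q$ norms, and overlapping groups of modules, all with arbitrary fixed weights.

### 3.2 A dyadic penalty

We group modules of similar strength with overlapping windows, as in a Littlewood–Paley decomposition. For $\ell\in\mathbb Z$, let $\phi_\ell(x)=(1-|\log_2x-\ell|)_+$ for $x>0$, and $\phi_\ell(0)=0$. Given $w_1,\dots,w_r\ge0$, define

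$$
\mathrm{pen}=\lambda\sum_{a=1}^m\sum_{\ell\in\mathbb Z}\Big\{\Big(\sum_j\phi_\ell(w_j)^2A_{aj}^2\Big)^{1/2}+\Big(\sum_j\phi_\ell(w_j)^2B_{aj}^2\Big)^{1/2}\Big\}. \tag{5}
$$

If consecutive $w_j$ differ by a factor of at least four, this is the entrywise penalty. If all $w_j$ coincide, it is the group Lasso. We consider two versions.

**Fixed weights.** Take $w_j=d_j^*$ and set $g=h$. This is a row-norm penalty chosen with knowledge of the spectrum.

**Free weights.** Take $w_j=d_j$, the candidate's own singular values, and minimize subject to $h(D)\le g$. This needs only an upper bound $g\in\{h,\dots,r\}$ on the crowding number.

## 4 Theoretical properties

### 4.1 Technical conditions

The following conditions are in force throughout.

**Assumption 1 (Design).** The matrix $\Sigma=X^\top X/n$ satisfies $\kappa I\preceq\Sigma\preceq I$ for a constant $\kappa>0$.

Up to rescaling, this implies ZKL's design conditions, and it follows from them when $n\gtrsim m\log m$.

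**Assumption 2 (Sparsity range).** We have $r\ge2$ and $\max(r^2,s_0)\le s\le m/2$, where $s_0$ is a large enough constant depending on $\kappa$.

For comparison, ZKL's lower bound assumes $s\ge r(r+1)$.

### 4.2 Upper bound analysis

The upper bounds concern global minimizers. They need no initial estimator and no minimum signal strength. Each holds, for any given $C^*\in\mathcal C(D^*,s)$, with probability at least $1-m^{-5}$. Below, $C_0$ is a large enough absolute constant.

**Theorem 1 (Upper bound for SMART).** *Let $k$ be an integer with $s\le k\le rm$. Take $r_u=r_v=0$ and $\lambda_u=\lambda_v=\lambda\ge C_0\varepsilon\sqrt{\log(erm/k)}$; if $k=rm$, any $\lambda\ge0$ is allowed. Then*

$$
\|\widehat C-C^*\|_F^2\lesssim\varepsilon^2\Phi(k)+\min\Big\{\frac{\lambda^2s}{\tau^2},\ \lambda\sqrt s\,\|C^*\|_F\Big\}.
$$

*In particular, a suitable $\lambda$ gives $\|\widehat C-C^*\|_F^2\lesssim\varepsilon^2\Phi(k_\tau)$.*

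Thus the sum in (1) can be deleted. When $\tau$ is a constant, as ZKL assume, the improvement is exponential in $r$.

**Theorem 2 (Upper bound for the dyadic penalty).** *For either version of (5), with $\lambda=C_0\varepsilon\sqrt{g+\log(erm/s)}$,*

$$
\|\widehat C-C^*\|_F^2\lesssim\varepsilon^2s\{g+\log(erm/s)\}.
$$

Ties in $D^*$ are allowed. For comparison, we record what a combinatorial search achieves.

**Proposition 1 (Benchmark).** *Least squares over the triples in $\Theta$ with $|U|_0,|V|_0\le s$ satisfies $\|\widehat C-C^*\|_F^2\lesssim\varepsilon^2\Phi(s)$.*

Appendix A proves all three statements.

### 4.3 Lower bounds

**Theorem 3 (Lower bound for SMART).** *Suppose that $\delta\ge\varepsilon rm$. There are a target $C^*\in\mathcal C(D^*,s)$ and an event of probability at least $0.9$ on which, simultaneously for all $(\lambda_u,\lambda_v,r_u,r_v)$, every stationary point of SMART satisfies*

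$$
\|C-C^*\|_F^2\gtrsim\varepsilon^2\Phi(k_\tau). \tag{6}
$$

*If $r_u,r_v\le m/2$, it also satisfies*

$$
\|C-C^*\|_F^2\gtrsim\min\Big\{\frac{\delta^2}{r},\ \frac{(\lambda_u+\lambda_v)^2s}{\tau^2}\Big\}. \tag{7}
$$

The bound (6) matches Theorem 1. Since the event does not depend on the tuning, it applies to BIC, to cross-validation, and to an oracle that sees $C^*$. The proof is in Appendix B.

**Theorem 4 (Lower bound for all row-norm penalties).** *Suppose that $D^*$ has distinct entries. There is $\varepsilon_0=\varepsilon_0(m,s,D^*,\kappa)>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ and every nonrandom penalty (4), there is a target $C^*\in\mathcal C(D^*,s)$ such that, with probability at least $1/2$, every stationary point satisfies*

$$
\|C-C^*\|_F^2\gtrsim\varepsilon^2s\{h+\log(erm/s)\}.
$$

The penalty may depend on $X$, $\sigma$, $s$ and $D^*$. The fixed-weight version of (5) is therefore rate-optimal within (4). The proof is in Appendix C.

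**Remark 1.** Both lower bounds remain valid if $\lambda_d\operatorname{tr}D$ is added to the objective for any $\lambda_d\ge0$, because every curve used in the proofs either fixes or shrinks $D$. They therefore also apply to SOFAR with the corresponding factor penalties.

## 5 Examples

**Three spectra.** Let $s\le m^{1/4}$ and let $n$ be large. The table gives orders of squared error in units of $\sigma^2s/n$. The two middle columns are sharp worst-case rates, and the outer two are upper bounds.

| Spectrum | Bound (1) | Best tuned SMART | Best row norm | Benchmark |
|---|---|---|---|---|
| $d_j^*=2^{-j}$ | $4^r\log m$ | $\log m$ | $\log m$ | $\log m$ |
| Equally spaced in $[3,5]$ | $r^3\log m$ | $r^2\log m$ | $r+\log m$ | $\log m$ |
| $r=2$, $0<\tau\le\sqrt{s/m}$ | $\tau^{-2}\log m$ | $m/s$ | $\log m$ | $\log m$ |

In the last row, no tuning of SMART improves on the order $\sigma^2m/n$ of target-only reduced-rank regression, although the source is exact.

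The second row is the spectrum used in ZKL's simulations. There, each target singular vector equals a source singular vector. Such factors already minimize the entrywise penalty for the given spectrum, so no rotation can lower it, and those experiments would not reveal the bias.

**Negative transfer from an exact source.** Fix $m,s,\sigma$, and take $r=2$, $d_1^*=1$ and $d_2^*=1-n^{-1/4}$. Use $r_u=r_v=0$ and penalty levels proportional to $n^{-1/2}$, as in ZKL's Theorem 1. By (7), the squared error is at least of order $n^{-1/2}$. Ordinary least squares, which ignores the source, has squared error of order $n^{-1}$.

The second term in the minimum in Theorem 1 shows that, under its tuning, $n^{-1/2}$ is the worst order over all gaps. This failure occurs at a gap much larger than the noise level, where the singular vectors are consistently estimable.

## 6 Discussions

Close singular values multiply SMART's effective sparsity by $\tau^{-2}$. Changing the row norm reduces the loss to an additive $h$ per nonzero coefficient, and no row norm does better. When all strengths are comparable, this is the rate associated with row sparsity, so entrywise sparsity brings no further benefit to these penalties.

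Our results assume an exact source, known rank and a well-conditioned design. We give no computational guarantee for the global minimizers, and the threshold $\varepsilon_0$ comes from compactness and is not explicit. Theorem 4 does not cover folded concave penalties, data-dependent weights, or penalties that couple different rows. Those are natural candidates for closing the remaining distance to Proposition 1.

## References

- Andersson, F., Carlsson, M. and Perfekt, K.-M. (2016). Operator-Lipschitz estimates for the singular value functional calculus. *Proc. Amer. Math. Soc.* 144.
- Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
- Bunea, F., She, Y. and Wegkamp, M. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. *Ann. Statist.* 40.
- Candès, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59.
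- Dalalyan, A., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.
- Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.
- Fu, B. and Jiang, D. (2026). Minimax and adaptive transfer learning for sparse canonical correlation analysis. arXiv:2610.05735.
- Lim, S. and Kolar, M. (2026). Joint-sparse transfer learning for high-dimensional multi-output regression. arXiv:2609.30879.
- Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.
- Ma, Z., Ma, Z. and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. *Statist. Sinica* 30.
- Oymak, S., Jalali, A., Fazel, M., Eldar, Y. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory* 61.
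- Uematsu, Y., Fan, Y., Chen, K., Lv, J. and Lin, W. (2019). SOFAR: Large-scale association network learning. *IEEE Trans. Inform. Theory* 65.
- Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.
- Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.
- Zhao, B., Kolar, M. and Lv, J. (2026). SMART: A spectral transfer approach to multi-task learning. arXiv:2604.20161.

## A Proofs of the upper bounds

Write $W=X^\top E/n=\varepsilon\Sigma^{1/2}G$, where $G$ is a standard Gaussian $m\times m$ matrix. The gradient of the loss in (2) at $C$ is $\Sigma\Delta-W$. We use three standard facts.

- An $a\times b$ standard Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$.
- A 1-Lipschitz function of $G$ has variance at most one, and exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
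- Mirsky's inequality gives $\|D-D^*\|_F\le\|\Delta\|_F$ on $\Theta$.

Let $\mathcal H(C)=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix}$ denote the symmetric dilation.

### A.1 Technical lemmas

The first lemma applies the residual argument of Davis and Kahan (1970) to each singular pair at its own scale.

**Lemma 1 (Stability of the factors).** *Let $\tau>0$ and $(U,D,V)\in\Theta$. After changing the signs of some pairs $(u_j,v_j)$,*

$$
\|A-A^*\|_F^2+\|B-B^*\|_F^2\le\frac{36\|\Delta\|_F^2}{\tau^2},\qquad
\|U-U^*\|_F^2+\|V-V^*\|_F^2\le\frac{16\|\Delta\|_F^2}{\delta^2}.
$$

*Proof.* The unit vector $z_j=(u_j,v_j)/\sqrt2$ is an eigenvector of $\mathcal H(C)$ with eigenvalue $d_j$. Choose its sign so that $\langle z_j,z_j^*\rangle\ge0$. Then

$$
\|(\mathcal H(C^*)-d_j^*I)z_j\|\le b_j:=\|\mathcal H(\Delta)z_j\|+|d_j-d_j^*|.
$$

Since $\sum_j\|\mathcal H(\Delta)z_j\|^2=\frac12(\|\Delta V\|_F^2+\|\Delta^\top U\|_F^2)$, Mirsky's inequality gives $\sum_jb_j^2\le4\|\Delta\|_F^2$.

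Every other eigenvalue of $\mathcal H(C^*)$ is at distance at least $\max(\delta,\tau d_j^*)$ from $d_j^*$. Hence $\|z_j-z_j^*\|\le\sqrt2\,b_j/\max(\delta,\tau d_j^*)$, which gives the second bound. For the first, use $\|d_jz_j-d_j^*z_j^*\|\le|d_j-d_j^*|+\sqrt2\,b_j/\tau$ and $2(1+2\sqrt2/\tau)^2\le36/\tau^2$. ∎

Write the penalty (5) as $\lambda|N|_1$, where the array $N$ lists all its square roots. Let $N^*$ be this array at the truth, which is the same for both versions. The next proof uses the Frobenius-norm Lipschitz property of matrix functions (see Andersson et al., 2016).

**Lemma 2 (Stability of the dyadic norms).** *For both versions, $\|N-N^*\|_{\ell_2}\le13\|\Delta\|_F$ on $\Theta$.*

*Proof.* Let $\psi_\ell(x)=x\phi_\ell(|x|)$. At almost every $x$, at most two of the derivatives $\psi_\ell'(x)$ are nonzero, and each is at most $1+1/\log2$ in absolute value. So $x\mapsto(\psi_\ell(x))_\ell$ is 4-Lipschitz from $\mathbb R$ to $\ell_2$.

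For symmetric $H,H'$ with orthonormal eigenpairs $(\mu_i,z_i)$ and $(\mu_j',z_j')$, and any function $f$,

$$
\|f(H)-f(H')\|_F^2=\sum_{i,j}\{f(\mu_i)-f(\mu'_j)\}^2\langle z_i,z'_j\rangle^2 .
$$

As $\psi_\ell$ is odd, $\psi_\ell(\mathcal H(C))=\mathcal H(U\psi_\ell(D)V^\top)$. Therefore

$$
\sum_\ell\|U\psi_\ell(D)V^\top-U^*\psi_\ell(D^*)V^{*\top}\|_F^2\le16\|\Delta\|_F^2 .
$$

With free weights, $N$ lists the row and column norms of the matrices $U\psi_\ell(D)V^\top$. This proves the claim with constant $4\sqrt2$.

Fixed weights replace $\psi_\ell(d_j)$ by $d_j\phi_\ell(d_j^*)$. Comparing each with $\psi_\ell(d_j^*)$ shows that these two sequences in $\ell$ are within $5|d_j-d_j^*|$ in $\ell_2$. By Mirsky's inequality, the constant becomes $9\sqrt2<13$. ∎

Given a partition of $\{1,\dots,r\}$, a *block* of $A$ is the restriction of one row to one class. Let $\mathrm{tail}_k(A)$ be the sum of the Euclidean norms of the blocks after the $k$ largest are deleted.

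**Lemma 3 (Uniform noise bound).** *Fix integers $g\ge1$ and $r^2\le k\le rm$, and let $t^2=g+\log(erm/k)$. With probability at least $1-m^{-5}$, for all $(U,D,V)\in\Theta$ and all partitions into classes of size at most $g$,*

$$
\langle W,\Delta\rangle\le C_1\varepsilon t\,\{\sqrt k\,\|\Delta\|_F+\mathrm{tail}_k(A)+\mathrm{tail}_k(B)\},
$$

*where $C_1$ is an absolute constant.*

*Proof.* Let $P=U^*U^{*\top}$ and $Q=V^*V^{*\top}$. The map $\mathcal R(M)=M-PMQ$ is an orthogonal projection, and $\Delta=P\Delta Q+\mathcal R(C)$.

*Step 1: the event.* We claim that with the stated probability, $\|PWQ\|_F\le5\varepsilon t\sqrt k$ and

$$
\langle W,\mathcal R(M)\rangle\le10\,\varepsilon t\sqrt\alpha\,\|\mathcal R(M)\|_F \tag{8}
$$

for every integer $\alpha\ge k/r$ and every $M$ of rank at most $2g$ with at most $\alpha$ nonzero rows and $\alpha$ nonzero columns.

It suffices to treat $\alpha\le m$. Fix the rows and columns, for which there are $\binom m\alpha^2\le e^{2\alpha t^2}$ choices. Then $\mathcal R(M)$ has rank at most $4g$, and its column and row spaces lie in fixed spaces of dimension at most $\alpha+r\le2\alpha$.

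The supremum of $\langle W,\cdot\rangle$ over such matrices of unit Frobenius norm has mean at most $2\sqrt g\cdot2\sqrt{2\alpha}\,\varepsilon\le6\varepsilon t\sqrt\alpha$. It is $\varepsilon$-Lipschitz in $G$, so it exceeds $10\varepsilon t\sqrt\alpha$ with probability at most $e^{-8\alpha t^2}$. Since $\alpha t^2\ge\alpha\log(em/\alpha)\ge\log(em)$, the union bound over supports and $\alpha$ is at most $m(em)^{-6}$.

Finally, $\mathbb E\|PWQ\|_F\le\varepsilon r\le\varepsilon\sqrt k$, so the bound on $PWQ$ fails with probability at most $e^{-8kt^2}\le(em)^{-8}$.

*Step 2: one class.* We use a two-sided form of the sorting argument of Candès et al. (2006). For a class $T$, let $M=\sum_{j\in T}d_ju_jv_j^\top$. Its row norms $x_1\ge x_2\ge\cdots$ and column norms $y_1\ge y_2\ge\cdots$ are the block norms of $A$ and $B$ in that class. Extend both sequences by zeros.

Let $\alpha=\alpha_T$ be $\lceil k/r\rceil$ plus the number of deleted blocks of $A$ and $B$ in $T$, and put $\zeta_T=\sum_{a>\alpha}(x_a+y_a)$. Then

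$$
\sum_T\alpha_T\le4k,\qquad\sum_T\zeta_T\le\mathrm{tail}_k(A)+\mathrm{tail}_k(B).
$$

For $i\ge1$, let $M_i$ be the restriction of $M$ to its $2^i\alpha$ largest rows and $2^i\alpha$ largest columns. Each difference $M_{i+1}-M_i$ has rank at most $2g$, and

$$
\sqrt{2^i\alpha}\,\|M_{i+1}-M_i\|_F\le2^i\alpha\,(x_{2^i\alpha}+y_{2^i\alpha})\le2\sum_{2^{i-1}\alpha<a\le2^i\alpha}(x_a+y_a).
$$

Apply (8) to $M_1$ and to each difference, and use $\|\mathcal R(M_1)\|_F\le\|\mathcal R(M)\|_F+\sum_i\|M_{i+1}-M_i\|_F$. This gives

$$
\langle W,\mathcal R(M)\rangle\lesssim\varepsilon t\,\{\sqrt{\alpha_T}\,\|\mathcal R(M)\|_F+\zeta_T\}.
$$

*Step 3: summation.* We have $\|\mathcal R(M)\|_F^2\le\|(I-P)M\|_F^2+\|M(I-Q)\|_F^2$. By orthonormality of the singular vectors, the right side sums over classes to

$$
\|(I-P)C\|_F^2+\|C(I-Q)\|_F^2\le2\|\Delta\|_F^2 .
$$

Cauchy–Schwarz over the classes, together with $\langle W,P\Delta Q\rangle\le\|PWQ\|_F\|\Delta\|_F$, proves the lemma. ∎

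### A.2 Proofs of Theorems 1 and 2 and Proposition 1

The truth is feasible in each problem, so a global minimizer satisfies

$$
\frac\kappa2\|\Delta\|_F^2\le\langle W,\Delta\rangle+\mathrm{pen}(U^*,D^*,V^*)-\mathrm{pen}(U,D,V). \tag{9}
$$

**Theorem 1.** Use Lemma 3 with $g=1$. Let $S_u,S_v$ be the supports of $A^*,B^*$. The two tails are at most $|A_{S_u^c}|_1$ and $|B_{S_v^c}|_1$, and they vanish if $k=rm$. The choice of $\lambda$ therefore cancels them in (9), leaving

$$
\frac\kappa2\|\Delta\|_F^2\le C\varepsilon\sqrt{\Phi(k)}\,\|\Delta\|_F+\lambda\{|A^*|_1-|A_{S_u}|_1+|B^*|_1-|B_{S_v}|_1\}.
$$

By Lemma 1, the expression in braces is at most $6\sqrt{2s}\,\|\Delta\|_F/\tau$. It is also at most $|A^*|_1+|B^*|_1\le2\sqrt s\,\|C^*\|_F$. Solving the two inequalities gives the first claim.

For the second, take $k=\lceil k_\tau\rceil$ and the smallest permitted $\lambda$.

**Theorem 2.** Use Lemma 3 with $k=2s$ and the classes $T_\ell=\{j:\ell-\frac12<\log_2w_j\le\ell+\frac12\}$. Indices with $w_j=0$ form singleton classes, whose blocks vanish. Each class has at most $g$ elements. Since $\phi_\ell(w_j)\ge1/2$ on $T_\ell$, each block norm is at most twice the corresponding entry of $N$.

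A nonzero entry of $A^*$ or $B^*$ belongs to at most two windows. So the support $S$ of $N^*$ has at most $2s$ elements on each side, and the two tails total at most $2|N_{S^c}|_1$. With $C_0\ge2C_1$, inequality (9) becomes

$$
\frac\kappa2\|\Delta\|_F^2\le\lambda\sqrt{2s}\,\|\Delta\|_F+\lambda\sqrt{4s}\,\|N-N^*\|_{\ell_2}.
$$

Lemma 2 now gives $\|\Delta\|_F\lesssim\lambda\sqrt s$.

**Proposition 1.** Use (9) with no penalty and Lemma 3 with $g=1$ and $k=s$. Both tails vanish. ∎

## B Proof of Theorem 3

A penalty (4) is a convex function of $(A,B)$. Write $\mathrm{pen}'$ for its directional derivative. Along a curve with velocities $\dot A,\dot B,\dot C$, stationarity and $\|\Sigma\|_2\le1$ imply

$$
\langle W,\dot C\rangle-\mathrm{pen}'(\dot A,\dot B)\le\|\Delta\|_F\|\dot C\|_F. \tag{10}
$$

### B.1 A technical lemma

**Lemma 4 (Noise above a threshold).** *Let $Z$ be $\Sigma^{1/2}GV^*$ or $G^\top\Sigma^{1/2}U^*$. Fix $t\ge0$ and a set $\mathcal I$ of at least $rm/2$ positions. With probability at least $0.99$,*

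$$
\Xi:=\max\{\langle Z,J\rangle-t|J|_1:\ \|J\|_F\le1,\ \operatorname{supp}J\subseteq\mathcal I\}\ge c\sqrt{rm}\,e^{-t^2/(2\kappa)}-11 .
$$

*Proof.* We have $\Xi^2=\sum_{\mathcal I}(|Z_{aj}|-t)_+^2$. Each $Z_{aj}$ is centered Gaussian with variance at least $\kappa$, so each summand has mean at least

$$
\kappa\,\mathbb P\{|N(0,1)|\ge1+t/\sqrt\kappa\}\ge ce^{-t^2/\kappa}.
$$

As $\Xi$ is 1-Lipschitz in $G$, its variance is at most one. Hence $\mathbb E\,\Xi\ge(\mathbb E\,\Xi^2)^{1/2}-1$, and Chebyshev's inequality finishes the proof. ∎

### B.2 Proof of the theorem

**The target.** Let $j$ attain the minimum defining $\tau$. Put $\gamma=d_j^*-d_{j+1}^*=\tau d_j^*$, so that $\gamma\ge\delta$. Let $q=\lfloor s/4\rfloor$ and $y=e_m$, and let $x$ equal $q^{-1/2}$ on the $q$ preceding coordinates and zero elsewhere. Set

$$
u_j^*=\tfrac35x+\tfrac45y,\qquad u_{j+1}^*=-\tfrac45x+\tfrac35y .
$$

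For the other columns, use the coordinate vectors of the $r-2$ rows preceding the support of $x$. Take $V^*=U^*$. There are $2q+r\le s$ nonzero entries, and the first $\lceil m/2\rceil$ rows vanish. Let $\mathcal I$ consist of all positions in those rows.

**The event.** Put $L=\log(erm/k_\tau)$ and $t_0=\sqrt{\kappa L/2}$. We require

$$
\|W\|_2\le3\varepsilon\sqrt m,\qquad|\langle W,u_j^*u_{j+1}^{*\top}+u_{j+1}^*u_j^{*\top}\rangle|\le5\varepsilon,
$$

and the conclusion of Lemma 4 at $t=t_0$ for both choices of $Z$. These hold together with probability at least $0.9$. Since $rm\,e^{-L/2}=k_\tau e^{L/2-1}\gtrsim k_\tau L$ and $k_\tau\ge s_0$, both values of $\Xi$ are at least $c\sqrt{\Phi(k_\tau)}$.

Now fix any tuning and any stationary point, with signs chosen as in Lemma 1.

**Step 1: a large penalty rotates the modules.** Suppose that $r_u,r_v\le m/2$ and $\|\Delta\|_F\le c_1\delta/\sqrt r$, with $c_1$ small. We show that

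$$
(\lambda_u+\lambda_v)\sqrt s/\tau\lesssim\|\Delta\|_F+\varepsilon. \tag{11}
$$

Let $\Omega=yx^\top-xy^\top$, so that $\Omega u_j^*=u_{j+1}^*$ and $\Omega u_{j+1}^*=-u_j^*$. Follow the curve $(e^{\theta\Omega}U,D,e^{\theta\Omega}V)$. It changes only the last $q+1$ rows, all of which are penalized.

Let $f$ be the entrywise $\ell_1$ norm of those rows. A direct computation gives

$$
2\{f(A^*+\tfrac12\Omega A^*)-f(A^*)\}
=d_j^*\big(\tfrac35-\tfrac45\sqrt q\big)+d_{j+1}^*\big(\tfrac35\sqrt q-\tfrac45\big)\le-\tfrac15d_j^*\sqrt q .
$$

The function $f$ is convex and $\sqrt{(q+1)r}$-Lipschitz. By Lemma 1, $\sqrt r\,\|A-A^*\|_F\le6c_1d_j^*$. Hence

$$
f'(A;\Omega A)\le2\{f(A+\tfrac12\Omega A)-f(A)\}
\le-\tfrac15d_j^*\sqrt q+5\sqrt{(q+1)r}\,\|A-A^*\|_F\le-\tfrac1{10}d_j^*\sqrt q .
$$

The same holds for $B$. The velocity of the coefficient matrix is

$$
\dot C=\gamma\,(u_j^*u_{j+1}^{*\top}+u_{j+1}^*u_j^{*\top})+(\Omega\Delta-\Delta\Omega).
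$$

The last term has rank at most four and Frobenius norm at most $2\|\Delta\|_F$. So (10) gives

$$
\tfrac1{10}(\lambda_u+\lambda_v)d_j^*\sqrt q\le\|\Delta\|_F(\sqrt2\gamma+2\|\Delta\|_F)+5\varepsilon\gamma+12\varepsilon\sqrt m\,\|\Delta\|_F .
$$

Both $\|\Delta\|_F$ and $\varepsilon\sqrt m$ are at most $\gamma$. Dividing by $\gamma=\tau d_j^*$ proves (11).

**Step 2: a small penalty fits noise.** Suppose that $\|\Delta\|_F\le c_2\varepsilon\sqrt{rm}$, with $c_2$ small, and that either $r_u>m/2$ or $\lambda_u\le\varepsilon t_0$. We show that (6) holds.

Since $\delta\ge\varepsilon rm$, the $d_i$ are distinct and positive, and Lemma 1 gives $|U_{mj}|\ge1/2$. If $r_u=m$, we may set $\lambda_u=0$. Otherwise row $m$ is penalized, and applying (10) to a decrease of $d_j$ gives $\lambda_u/2\le\|W\|_2+\|\Delta\|_F$. In both cases, $\lambda_u\lesssim\varepsilon\sqrt{rm}$.

Take $J$ supported on $\mathcal I$ with $\|J\|_F\le1$, and let $J'=(I-UU^\top)J$. Because $U^{*\top}J=0$, Lemma 1 gives $\|J'-J\|_F\le4\|\Delta\|_F/\delta$. The velocity $\dot U=J'D^{-1}$ is feasible since $U^\top\dot U=0$. With $D$ and $V$ held fixed, (10) yields

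$$
\langle WV,J'\rangle-\lambda_u\sum_{a>r_u}|J'_a|_1\le\|\Delta\|_F .
$$

Replacing $(V,J')$ by $(V^*,J)$ changes the left side by at most

$$
\{(\sqrt r+1)\|W\|_2+\lambda_u\sqrt{rm}\}\frac{4\|\Delta\|_F}{\delta}\lesssim\frac{\varepsilon rm}{\delta}\|\Delta\|_F\le\|\Delta\|_F .
$$

Under either hypothesis on the tuning, $\lambda_u\sum_{a>r_u}|J_a|_1\le\varepsilon t_0|J|_1$. Maximizing over $J$ gives $\varepsilon\Xi\lesssim\|\Delta\|_F$, which is (6). The same argument applies to the right factor.

**Step 3: conclusion.** Suppose that $\|\Delta\|_F\le c_3\varepsilon\sqrt{\Phi(k_\tau)}$, with $c_3$ small. Since $\Phi\le rm$, Step 2 forces $r_u,r_v\le m/2$ and $\lambda_u>\varepsilon t_0$. Step 1 then applies and gives

$$
\sqrt{\Phi(k_\tau)}\lesssim t_0\sqrt s/\tau\lesssim c_3\sqrt{\Phi(k_\tau)}+1 .
$$

This is false for small $c_3$ and large $s_0$, which proves (6). In particular $\varepsilon\lesssim\|\Delta\|_F$, so Step 1 also proves (7). ∎

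## C Proof of Theorem 4

Let $L=\log(erm/s)$ and $R=c_0s(h+L)$, with $c_0$ small. Suppose the theorem fails. Then there are $\varepsilon_i\to0$, Gram matrices $\Sigma_i$ and penalties $\mathrm{pen}_i$ such that, for every target in $\mathcal C(D^*,s)$, some stationary point has $\|\Delta\|_F\le\varepsilon_i\sqrt R$ with probability at least $1/2$. We realize all these models with the same $G$.

Put $\beta=(\sqrt R+1)/\sqrt s$. We will show that $\beta^2\gtrsim h+L$.

**Step 1: a limiting penalty.** Fix $(a,j)$, and take a target whose singular vectors are coordinate vectors, with $U^*_{aj}=V^*_{aj}=1$. For each $i$, choose an outcome that has a nearby stationary point and satisfies $\|G\|_F\le2m$. This is possible because the latter event has probability at least $3/4$.

Applying (10) to the curve $(U,(1-\theta)D,V)$ shows that the penalty at that point is $O(\varepsilon_i)$. By Lemma 1, $|A_{aj}|$ and $|B_{aj}|$ tend to $d_j^*$. Monotonicity of the seminorms then shows that $\rho_{u,a}(e_j)$ and $\rho_{v,a}(e_j)$ are $O(\varepsilon_i)$.

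Along a subsequence, the seminorms divided by $\varepsilon_i$ therefore converge locally uniformly, and $\Sigma_i$ converges. From now on, $\rho_{u,a}$, $\rho_{v,a}$, $\mathrm{pen}$ and $\Sigma$ denote the limits.

Fix any target. With probability at least $1/2$, a nearby stationary point exists for infinitely many $i$. By Lemma 1 and sign invariance, we may take its factors to converge to the true ones.

Every feasible velocity of $(U^*,V^*)$ has the form $(\Omega_1U^*,\Omega_2V^*)$ with $\Omega_1,\Omega_2$ skew-symmetric. Apply (10) to $(e^{\theta\Omega_1}U,D,e^{\theta\Omega_2}V)$ and divide by $\varepsilon_i$. By convexity, the directional derivative is at most any forward difference quotient. Letting $i\to\infty$, and then the step of the quotient tend to zero, gives

$$
\langle\Sigma^{1/2}G,\dot C\rangle-\mathrm{pen}'(\dot A,\dot B)\le\sqrt R\,\|\dot C\|_F \tag{12}
$$

at the target. This holds for all such velocities simultaneously, with probability at least $1/2$.

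**Step 2: the penalty varies slowly on the class.** For one fixed velocity, $\langle\Sigma^{1/2}G,\dot C\rangle\ge-\|\dot C\|_F$ with probability greater than $1/2$. So (12) implies the deterministic bound

$$
-\mathrm{pen}'(\dot A,\dot B)\le\beta\sqrt s\,\|\dot C\|_F .
$$

Let $U(\theta)$ be a smooth path of orthonormal frames with at most $s$ nonzero entries, and put $C(\theta)=U(\theta)D^*U(\theta)^\top$. Integrating along the path in both directions shows that the penalty changes by at most $\beta\sqrt s$ times the Frobenius length of $C(\theta)$.

Permuting the rows preserves sparsity and length. Averaging over all permutations gives

$$
\Big|\sum_a\rho(U_a^{\rm end}D^*)-\sum_a\rho(U_a^{\rm start}D^*)\Big|\le\beta\sqrt s\cdot\mathrm{length},\qquad
\rho:=\frac1m\sum_a(\rho_{u,a}+\rho_{v,a}). \tag{13}
$$

For a first application, move column $j$ along a great circle from a coordinate vector to the constant unit vector on $q=s-r+1$ rows that include that coordinate. Keep the other columns equal to coordinate vectors on other rows. The left side of (13) is $d_j^*(\sqrt q-1)\rho(e_j)$, and the length is at most $\pi d_j^*/\sqrt2$. Hence

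$$
\rho(e_j)\le C\beta\qquad\text{for every }j. \tag{14}
$$

**Step 3: from sparse rows to dense rows.** Suppose $h\ge2$. Choose a power of two $b\in(h/4,h/2]$ and a set $K$ of $b$ indices whose singular values lie in one interval $(d,2d]$. For $w=1,2,4,\dots,b$, define

$$
F_w=\max_{T\subseteq K,\ |T|=w}\frac{\rho(1_TD^*)}{d\sqrt w}.
$$

By (14), $F_1\lesssim\beta$. We claim that

$$
F_{2w}\le F_w+C\beta w^{-1/6}\qquad(w\le b/2). \tag{15}
$$

Take $S\subseteq K$ of size $2w$. List it in increasing order and pair the first index with the second, the third with the fourth, and so on. Let $T$ and $T'$ contain the first and second members of the pairs.

The singular value gaps within the pairs sum to at most $d$. Call a pair *good* if its gap is at most $dw^{-1/3}$. At most $w^{1/3}$ pairs are not good, and the squared gaps of the good pairs sum to at most $d^2w^{-1/3}$.

Since $w\le r/4$ and $s\ge r^2$, the integer $q=w\lfloor s/(8w^2)\rfloor$ satisfies $s/16\le qw\le s/8$. Build a frame as follows.

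- On $q$ rows, fill the columns $T$ with stacked $w\times w$ Hadamard matrices scaled by $q^{-1/2}$.
- On $q$ other rows, do the same for the columns $T'$.
- Make the remaining columns coordinate vectors on further rows.

Rotate the two columns of every good pair through a common angle running from $0$ to $\pi/4$. The frame always has at most $4qw+r\le s$ nonzero entries. The squared speed of $C(\theta)$ is twice the sum of the squared good gaps, so the length is at most $2dw^{-1/6}$.

Only the $2q$ Hadamard rows change. By sign invariance, their initial contribution to (13) is

$$
\sqrt q\,\{\rho(1_TD^*)+\rho(1_{T'}D^*)\}\le2d\sqrt{qw}\,F_w .
$$

At the end, each of these rows has entries of modulus $(2q)^{-1/2}$ on both members of every good pair. By monotonicity, the triangle inequality and (14), their final contribution is at least

$$
\sqrt{2q}\,\{\rho(1_SD^*)-C\beta d\,w^{1/3}\}.
$$

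Insert these bounds into (13) and divide by $2d\sqrt{qw}\asymp d\sqrt s$. This proves (15).

The increments in (15) are summable over powers of two. Thus $F_b\lesssim\beta$, and monotonicity gives

$$
\rho(1_K)\le C\beta\sqrt b . \tag{16}
$$

**Step 4: the penalty must suppress noise.** Take a target whose singular vectors are the last $r$ coordinate vectors, and let $Z=\Sigma^{1/2}GV^*$. For $J$ supported on the first $m'=m-r\ge3m/4$ rows, use the velocity $\dot U=J(D^*)^{-1}$, $\dot V=0$. By (12), with probability at least $1/2$,

$$
\langle Z,J\rangle-\sum_a\rho_{u,a}(J_a)\le\sqrt R\,\|J\|_F\qquad\text{for all such }J. \tag{17}
$$

First suppose $h\ge2$. Let $J$ equal the sign of $Z$ on these rows and the columns $K$, and zero elsewhere. The variable $\langle Z,J\rangle/\sqrt{m'b}$ is 1-Lipschitz in $G$ with mean at least $c\sqrt{mb}$. It therefore exceeds $c\sqrt{mb}-2$ with probability at least $3/4$. By (16), the penalty term is at most $m\rho(1_K)\le C\beta m\sqrt b$. So (17) gives

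$$
c\sqrt{mb}\le C\beta\sqrt m+\sqrt R+2\lesssim\beta\sqrt m,
$$

and hence $\beta^2\gtrsim b\gtrsim h$.

Next, for any $h$, let $\mathcal I$ consist of the positions $(a,j)$ with $a\le m'$ and $\rho_{u,a}(e_j)\le4\rho(e_j)$. For each $j$, at most $m/4$ rows violate the second condition, so $|\mathcal I|\ge rm/2$. For $J$ supported on $\mathcal I$, (14) bounds the penalty term in (17) by $C\beta|J|_1$. Lemma 4 now gives

$$
c\sqrt{rm}\,e^{-C\beta^2}\le\sqrt R+11\le11\beta\sqrt s .
$$

Thus $\beta^2e^{2C\beta^2}\gtrsim e^L$, which implies $\beta^2\gtrsim L$. As $L\ge1$, this also covers the case $h=1$.

We have shown that $\beta^2\gtrsim h+L$, with a constant independent of $c_0$ and $s_0$. But $\beta^2\le2c_0(h+L)+2/s$ by definition. For small $c_0$ and large $s_0$ this is a contradiction, and Theorem 4 follows. ∎
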